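# A SHORT PROOF OF THE CHARACTERIZATION OF PARI-MUTUEL BELIEF FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montes, Miranda and Destercke determined when the pari-mutuel model built on a strictly positive probability over a finite space is a belief function. We give a short proof of their theorem. Necessity comes from a single inequality for three events, and sufficiency is read off from the formula defining the model. The argument also shows that 3-monotonicity implies complete monotonicity for these models, provided that some event omitting at least two points has positive lower probability.

**Keywords:** Pari-mutuel model, belief functions, 3-monotonicity, Möbius inverse.

## 1. Introduction

A *pari-mutuel model* (PMM) describes a bookmaker who multiplies the fair price $P_0(A)$ of each event by a fixed factor $1+\delta$, without ever charging more than 1. Its place among imprecise probabilities was examined by Walley [6] and by Pelessoni, Vicig and Zaffalon [4]. On finite spaces, Montes, Miranda and Destercke [3, Thm. 2] proved that the lower probability of a PMM is a belief function in exactly four situations. Miranda, Pelessoni and Vicig [2] later considered the same question for the wider family of vertical barrier models. We do not treat that family, and our point of comparison is the proof in [3].

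That proof obtains sufficiency from four propositions, two of which evaluate the Möbius inverse through alternating sums and binomial identities. For necessity it sorts the points by probability and distinguishes whether one or several events of positive lower probability have the least cardinality $k$. In the second case it combines the Möbius inequalities of a set of $k+2$ points and of several of its subsets.

Our proof needs no sorting, no binomial identities and no such distinction. It examines the points whose price is below 1, and shows by adding them one at a time that, unless the model is almost vacuous, their prices sum to at most 1. Section 2 fixes the notation, and the rest is arranged as follows:

- Section 3.1 proves sufficiency. The masses are the ones found in [3, Props. 6–9]; only their verification is different.
- Section 3.2 proves necessity, from 3-monotonicity alone in the main case. A three-event inequality was already used in [3, Prop. 5] to exclude PMMs in which three singletons have positive lower probability. With another choice of events, it handles the whole of this case.
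- Section 3.3 records the resulting equivalence of 3-monotonicity and complete monotonicity in that case. An analogous equivalence for rank functions of matroids, not used here, appears in [1, Sec. 4.3].

The only result we import is the standard description of belief functions by non-negative masses.

## 2. Preliminary concepts

Throughout, $\mathcal X$ is a set with $n$ elements, and $\subsetneq$ denotes strict inclusion.

### 2.1. Belief functions

Let $\underline P:\mathcal P(\mathcal X)\to[0,1]$ satisfy $\underline P(\emptyset)=0$ and $\underline P(\mathcal X)=1$. It is *$p$-monotone* when

$$
\underline P\Big(\bigcup_{i=1}^p A_i\Big)\ \ge \sum_{\emptyset\ne J\subseteq\{1,\dots,p\}}(-1)^{|J|-1}\,\underline P\Big(\bigcap_{i\in J}A_i\Big) \tag{1}
$$

for all events $A_1,\dots,A_p$. If this holds for every $p$, it is *completely monotone*, or a *belief function*.

The *Möbius inverse* of $\underline P$ is the unique real function $m$ such that

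$$
\underline P(A)=\sum_{F\subseteq A}m(F)\qquad\forall A\subseteq\mathcal X. \tag{2}
$$

By [5, Ch. 2], $\underline P$ is a belief function if and only if $m\ge0$.

### 2.2. The pari-mutuel model

Fix $\delta>0$ and a probability $P_0$ on $\mathcal X$. As in [3], every singleton is assumed to have positive probability. We call $w(A)=(1+\delta)P_0(A)$ the *weight* of $A$, and write $w(x)$ for $w(\{x\})$. Thus $w$ is additive and positive on non-empty sets, and $w(\mathcal X)=1+\delta$.

**Definition 1.** The PMM $(P_0,\delta)$ has upper and lower probabilities

$$
\overline P(A)=\min\{w(A),1\},\qquad \underline P(A)=1-\overline P(A^c)=\max\{w(A)-\delta,0\}. \tag{3}
$$

Its *non-vacuity index* [3] is $k=\min\{|A|:\underline P(A)>0\}$.

From now on, $\underline P$, $\overline P$ and $k$ refer to this model.

## 3. Connection with belief functions

### 3.1. Sufficient conditions

We first dispose of the almost vacuous models.

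**Proposition 1.** *If $k\ge n-1$, then $\underline P$ is a belief function if and only if $\sum_{x\in\mathcal X}\underline P(\{x\}^c)\le1$.*

*Proof.* Since $\underline P$ vanishes on the sets with fewer than $n-1$ points, so does $m$. Eq. (2) then gives $m(\{x\}^c)=\underline P(\{x\}^c)\ge0$ and $m(\mathcal X)=1-\sum_x\underline P(\{x\}^c)$. □

The two remaining sufficient conditions will be instances of one statement.

**Proposition 2.** *Suppose that $B\subseteq\mathcal X$ satisfies $w(B)\ge\delta$, and that $\underline P(A)=0$ whenever $B\not\subseteq A$. Then $\underline P$ is a belief function.*

*Proof.* For $A\supseteq B$, Eq. (3) reads

$$
\underline P(A)=\big(w(B)-\delta\big)+\sum_{x\in A\setminus B}w(x).
$$

Hence Eq. (2) holds for every $A$ with $m(B)=w(B)-\delta$, $m(B\cup\{x\})=w(x)$ for $x\notin B$, and $m=0$ elsewhere. These masses are non-negative. □

### 3.2. The characterization

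Necessity rests on the following lemma.

**Lemma 1.** *Assume that $\underline P$ is 3-monotone. If $|D|\ge2$ and $w(D)\le1$, then $w(D\cup\{x\})\le1$ for every $x\notin D$ with $w(x)<1$.*

*Proof.* Split $D$ into disjoint non-empty sets $S,T$, and put $U=\{x\}$. Apply Eq. (1) to $S^c,T^c,U^c$, whose union is $\mathcal X$. In terms of $\overline P$, it says that

$$
\overline P(S\cup T)+\overline P(S\cup U)+\overline P(T\cup U)\le\overline P(S)+\overline P(T)+\overline P(U)+\overline P(S\cup T\cup U).
$$

As $w(D)\le1$, we have $\overline P(S\cup T)=\overline P(S)+\overline P(T)$, and so

$$
\overline P(S\cup U)+\overline P(T\cup U)\le w(x)+1. \tag{4}
$$

Both terms on the left are strictly greater than $w(x)$, because $w(S),w(T)>0$ and $w(x)<1$. By Eq. (4), neither of them can then equal 1. They are therefore $w(S)+w(x)$ and $w(T)+w(x)$, and Eq. (4) becomes $w(D)+w(x)\le1$. □

**Theorem 1** ([3, Thm. 2])**.** *Let $P_0$ be a strictly positive probability on an $n$-element set $\mathcal X$, and let $\delta>0$. The lower probability $\underline P$ of the PMM $(P_0,\delta)$ is a belief function exactly in the following cases:*

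- **(B1)** *$k=n$.*
- **(B2)** *$k=n-1$ and $\sum_{x\in\mathcal X}\underline P(\{x\}^c)\le1$.*
- **(B3)** *$k<n-1$, exactly one set $B$ satisfies $|B|=k$ and $\underline P(B)>0$, and $\underline P(A)>0\iff B\subseteq A$.*
- **(B4)** *$k<n-1$, exactly one set $B$ satisfies $|B|=k-1$ and $\delta=\frac{P_0(B)}{1-P_0(B)}$, and $\underline P(A)>0\iff B\subsetneq A$.*

*Proof.* Proposition 1 settles the case $k\ge n-1$, the sum there being zero when $k=n$. So let $k<n-1$. The equation for $\delta$ in (B4) is equivalent to $w(B)=\delta$, and $\underline P(B)>0$ is equivalent to $w(B)>\delta$. Hence (B3) and (B4) are both sufficient, by Proposition 2.

For the converse, assume only that $\underline P$ is 3-monotone, and define

$$
B=\{x\in\mathcal X: w(x)\ge1\}.
$$

Let $D$ be the complement of a $k$-element event of positive lower probability. Then $|D|\ge2$ and $w(D)<1$, so $D\subseteq B^c$. Adding the remaining points of $B^c$ to $D$ one at a time, and applying Lemma 1 at each step, we obtain

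$$
w(B^c)\le1,\qquad\text{that is,}\qquad w(B)\ge\delta. \tag{5}
$$

An event that omits a point of $B$ has a complement of weight at least 1. Eqs. (3) and (5) therefore give

$$
\underline P(A)=\begin{cases}w(A)-\delta&\text{if }B\subseteq A,\\[2pt] 0&\text{otherwise.}\end{cases} \tag{6}
$$

If $w(B)>\delta$, Eq. (6) shows that $\underline P(A)>0$ if and only if $B\subseteq A$. Thus $|B|=k$, no other $k$-element event has positive lower probability, and (B3) holds.

If $w(B)=\delta$, Eq. (6) shows that $\underline P(A)>0$ if and only if $B\subsetneq A$, so $|B|=k-1$. For uniqueness, let $|B'|=k-1$ and $w(B')=\delta$. The complement of $B'$ has weight 1 and more than one point, so each of its points has weight below 1. Hence $B\subseteq B'$, and $B=B'$ by cardinality. This is (B4). □

### 3.3. The role of 3-monotonicity

The proof gives more than the statement of Theorem 1.

**Corollary 1.** *If $k<n-1$, the following are equivalent:*

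- *(a) $\underline P$ is a belief function.*
- *(b) $\underline P$ is 3-monotone.*
- *(c) $\sum_{x:\,w(x)<1}w(x)\le1$.*

*Proof.* By definition, (a) implies (b). Condition (c) is Eq. (5), which was derived from (b). The rest of that proof used only Eq. (5) to reach (B3) or (B4), so (c) implies (a). □

The hypothesis on $k$ cannot be removed.

**Example 1.** Let $P_0$ be uniform on four points and $\delta=5/3$, so that every point has weight $2/3$. Then $k=3=n-1$. The Möbius inverse is $1/3$ on each of the four triples, $-1/3$ on $\mathcal X$, and zero elsewhere. Thus $\underline P$ is not a belief function.

It is nevertheless 3-monotone. By Eq. (2) and inclusion–exclusion, the left side of Eq. (1) minus its right side is the total mass of the sets $F\subseteq A_1\cup A_2\cup A_3$ that lie in no single $A_i$. If $\mathcal X$ is not one of these sets, the total is non-negative. If it is, then $A_1,A_2,A_3$ are proper subsets covering $\mathcal X$. Some triple differs from all three of them, and its mass compensates for that of $\mathcal X$. ♦

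## 4. Conclusions

For a PMM with strictly positive $P_0$ and $k<n-1$, being a belief function amounts to one inequality: the points of weight below 1 have total weight at most 1. Conditions (B3) and (B4) correspond to strict inequality and to equality, respectively, and 3-monotonicity is enough to force one of them. Among PMMs with strictly positive $P_0$, 3-monotonicity and complete monotonicity can therefore differ only when $k=n-1$, and Example 1 shows that they do differ there.
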